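# An approximation scheme for weighted junction trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic algorithm that takes a graph with $n$ vertices, arbitrary state space sizes, and a number $0<\varepsilon\le 1$. It finds a junction tree in which the logarithm of the largest table is at most $1+\varepsilon$ times the optimum. The running time is $(2^k n)^{O(1/\varepsilon)}$, where $k-1$ is the unweighted treewidth. The same bound holds when $k$ is replaced by the boolean-width of a given layout, which can be constant on graphs of linear treewidth. In particular, treewidth, with or without weights, has a polynomial time approximation scheme on graphs of bounded rank-width. Some error is unavoidable unless P = NP: the weighted problem is strongly NP-hard already for $k\le 26$.

## 1 Introduction

The cost of exact inference in a Bayesian network is settled before any probability is computed. One first chooses a junction tree of the moral graph, and the propagation step [LS88] then handles one table for each clique of that tree. Give every vertex a weight equal to the logarithm of its number of states, so that a clique of weight $x$ has a table with $2^x$ entries. We write $m$ for the least possible weight of the heaviest clique, and $k$ for the least possible number of vertices in the largest clique. Thus $m$ is the weighted treewidth and $k-1$ is the treewidth.

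Becker and Geiger [BG96] approximate $k$ within a factor $11/3$ in time $2^{O(k)}n^{O(1)}$. Their main result (Theorem 5 there) is that a junction tree of weight $O(m)$ can be found in time $O(c^kn^a)$ for constants $a$ and $c$. The exponent is the unweighted quantity $k$, so the search does not slow down as the state spaces grow. In this paper we lower the constant factor to $1+\varepsilon$ and replace $k$ by a smaller parameter.

Most later work concerns equal weights. Amir [Am10] and Bodlaender et al. [BDD+16] gave faster constant factor algorithms. Korhonen [Ko21] reached the factor 2 in time $2^{O(k)}n$, and the base of the exponent was improved in [BFK24]. Korhonen and Lokshtanov [KL23] obtained the factor $1+\varepsilon$ in time $k^{O(k/\varepsilon)}n^4$ and the exact optimum in time $2^{O(k^2)}n^4$. In polynomial time the factor $O(\sqrt{\log k})$ is achievable [FHL08], and general graphs admit no approximation scheme unless P = NP [Bo25].

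Integer weights can be simulated by replacing each vertex with a clique, but the parameterized algorithms above then take time exponential in $m$, and $m$ is not bounded by any function of $k$. Marx, Pilipczuk and Węgrzycki [MPW26] treat weights directly. For graphs that exclude a fixed minor $H$, with weights given in unary, they find in polynomial time a junction tree of weight at most $10^{21}m+d_Hw_{\max}$. Here $d_H$ is a constant and $w_{\max}$ is the largest vertex weight. We know of no earlier approximation scheme for $m$ on graphs of bounded treewidth.

A small example shows the difficulty. Take two hubs of weight $2N$, and join both to each of $N$ vertices of weight 1. Here $k\le3$ and $m\le 3N$. A triangulation must either join the hubs or make the other $N$ vertices a clique. So any algorithm with a ratio below $4/3$ has to find cliques with arbitrarily many vertices, even though $k\le3$.

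Our algorithm finds a junction tree of weight at most $(1+\varepsilon)m$ in time
$$(2^{b}n)^{O(1/\varepsilon)},$$
where $b$ is the boolean-width [BTV11] of a given layout of the graph. A layout with $b\le 2k$ can be computed in time $2^{O(k)}n^{O(1)}$. Hence, for every fixed $\varepsilon$, the running time has the form $O(c^kn^a)$ of [BG96]. The parameter $b$ can also be far smaller than $k$. It is bounded on graphs of bounded rank-width. For a moral graph it is at most linear in the treewidth of the network *before* moralization. On such graphs we get a polynomial time approximation scheme even when $k$ is proportional to $n$.

Three earlier ideas are used. From [KL23] we take the plan of improving a junction tree by covering its bags with partial junction trees. From Mazoit's proof [Maz13] of the duality theorem of Seymour and Thomas [ST93] we take a lemma for gluing partial trees. From [BTV11] we take dynamic programming over neighborhoods across a cut. The new step is the construction of a small family of separators on which a local consistency test suffices to produce a nearly optimal tree.

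Section 2 contains the definitions. Section 3 presents the algorithm for equal weights and proves its guarantee, and Section 4 bounds its running time. Section 5 adds weights and proves the main result, Theorem 11. Section 6 shows that the exact weighted problem is strongly NP-hard for constant $k$. Section 7 discusses what remains open.

## 2 Junction Trees and Layouts

Let $G=(V,E)$ be an undirected graph with $n\ge2$ vertices. For $A\subseteq V$, let $N(A)$ be the set of vertices outside $A$ that have a neighbor in $A$. Two sets *touch* if they intersect or are joined by an edge. The *moral graph* of a directed acyclic graph is obtained by joining any two vertices with a common child and dropping all directions.

**Definition** A *junction tree* of $G$ is a tree whose nodes carry subsets of $V$, called *bags*, such that every vertex and every edge of $G$ lies in a bag, and the nodes containing any one vertex form a subtree. Its *width* is the size of its largest bag. The least width of a junction tree of $G$ is denoted by $k(G)$, or by $k$.

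Making each bag a clique triangulates $G$, so this agrees with the definition through chordal graphs. We use the following standard facts.

- Every clique of $G$ lies in a bag.
- The nodes whose bags meet a connected set form a subtree.
- Taking a minor does not increase $k$.
- Duplicating bags gives a rooted tree in which each node has at most two children.
- Merging adjacent nodes whenever one bag contains the other leaves at most $n$ nodes.

The algorithm of Section 3 performs this merging on every tree it builds.

**Definition** The *trace* of a set $Z\subseteq V$ on a set $Y\subseteq V$ is
$$\mathrm{tr}_Y(Z)=N(Z\cap Y)\setminus Y .$$
Let $\tau(Y)$ be the number of different traces on $Y$.

**Definition** A *layout* of $G$ is a rooted binary tree $L$ whose leaves are the vertices of $G$. Each edge of $L$ divides $V$ into two *sides*. The layout has *index* $q$, where $q\ge2$, if $\tau(Y)\le q$ for every side $Y$. For a set $F$ of edges of $L$, the *parts* of $F$ are the nonempty classes into which the components of $L-F$ divide $V$.

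The boolean-width of a layout is the logarithm of the largest $\tau(Y)$ over its sides [BTV11]. For example, every layout of a complete graph has index 2.

If $Z\subseteq Y_1\cap Y_2$, then $\mathrm{tr}_{Y_1\cap Y_2}(Z)=\mathrm{tr}_{Y_1}(Z)\cup \mathrm{tr}_{Y_2}(Z)$. Therefore
$$\tau(Y_1\cap Y_2)\le\tau(Y_1)\,\tau(Y_2).\tag{1}$$

**Lemma 1** *For every $Z\subseteq V$ and every integer $d\ge1$, there is a set $F$ of at most $2|Z|/d$ edges of $L$ such that each part of $F$ contains at most $d$ vertices of $Z$.*

**Proof:** Start with $F=\emptyset$. While some component of $L-F$ has more than $d$ vertices of $Z$, take a lowest node that has more than $d$ of them below it in that component. This node is not a leaf. One of its children in the component has more than $d/2$ and at most $d$ of them below it. Add the edge leading to that child to $F$. Each step detaches a component that holds more than $d/2$ vertices of $Z$ and is never cut again. □

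## 3 The Triangulation Algorithm

Consider a bag of an optimal junction tree. By Lemma 1, a few edges of the layout divide the graph into parts, each of which holds only a small fraction of this bag. Inside each part we replace the optimal choice by a cheapest choice with the same traces. Only a small family of sets can arise in this way.

The resulting sets need not fit together into a junction tree, because replacements made for different bags may cross. However, one can move between two replacements by changing one part at a time, and this costs only a few extra vertices. We show that such moves are enough for building a junction tree.

**Definition** A *partial junction tree* of $G$ is a junction tree of an induced subgraph $G[U]$ such that, for every component $C$ of $G-U$, some bag contains $N(C)$. These components are its *flaps*. It *covers* a set $W$ if $W\subseteq U$.

These are the torso tree decompositions of [KL23]. Any single bag $X$, even an empty one, is a partial junction tree whose flaps are the components of $G-X$. A partial junction tree without flaps is a junction tree of $G$.

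**Definition** A *separation* on $Y\subseteq V$ is a pair $(A,B)$ of subsets of $Y$ that do not touch. Its *separator* is $Y\setminus(A\cup B)$. A *configuration* on $Y$ is a triple $\Gamma=(\sigma_0,\sigma_1,\sigma_2)$ of separations $\sigma_i=(A_i,B_i)$ on $Y$. Its *core* is the union of the three separators and the set $A_0\setminus(A_1\cup A_2)$.

A configuration models a node with two children, and its core models the bag of that node. The trace of a separation or configuration is the list of the traces of its sets. Its restriction to $P\subseteq Y$ is obtained by intersecting each set with $P$. The core of the restriction is the intersection of the core with $P$.

Fix an integer $r\ge3$, which controls the accuracy. Call $F$ *small* if $|F|\le 8r$. For every part $P$ of a small $F$, and every trace on $P$ that some configuration on $P$ has, fix one such configuration with a core of minimum size. Call it *standard*. We define three families of sets.

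- $\mathcal B$ contains the empty set, and every set obtained by choosing a small $F$, choosing a standard configuration on each of its parts, and taking the union of their cores.
- $\mathcal Y$ contains, for each small $F$, every union of parts of $F$, including the empty union.
- For $W\subseteq V$ and an integer $\ell\ge 1$, the family $\mathcal X(W,\ell)$ contains every set of size less than $\ell$ that has the form
$$(X\setminus Y)\ \cup\ (X'\cap Y')\ \cup\ \bigl(W\cap(Y'\setminus Y)\bigr),\qquad X,X'\in\mathcal B,\quad Y,Y'\in\mathcal Y.\tag{2}$$

Taking $Y=Y'=\emptyset$ shows that $\mathcal X(W,\ell)$ contains every member of $\mathcal B$ of size less than $\ell$.

The algorithm appears in Figure 1. Within *Cover*, a flap is called *live* if it meets $W$. The loop of *Cover* enforces arc consistency [Mac77] for the constraint that two live flaps must touch. This is the constraint that defines a haven in [ST93].

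```
ALGORITHM Triangulate(G, L, r)
  T ← the tree with the single bag V
  repeat
     ℓ ← the width of T
     for every bag W of T
        call Cover(W, ℓ); if it fails, return T
     T ← a junction tree of width < ℓ built from the covers (Lemma 5)

PROCEDURE Cover(W, ℓ)
  for every X in 𝒳(W, ℓ):  T_X ← the tree with the single bag X
  while there are X, X' and a live flap C of T_X
        that touches no live flap of T_X'
     mark only C in T_X, and only the live flaps in T_X'
     T_X ← the tree that Lemma 4 builds from T_X and T_X'
  if some T_X has no live flap, return it; otherwise fail
```

Figure 1: The approximation scheme for equal weights

The next lemma shows that configurations with equal traces are interchangeable. The three lemmas after it supply the operations on trees used in Figure 1. Lemma 6 then shows that *Cover* can fail only when $\ell$ is close to $k$.

**Lemma 2** *Let $P\subseteq Y$. In a separation on $Y$, replace the restriction to $P$ by another separation on $P$ with the same trace on $P$. The result is a separation on $Y$. Its trace is unchanged on every set that contains $P$ or is disjoint from $P$. The same holds for configurations.*

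**Proof:** Let $(A,B)$ become $(A',B')$. The new sets are disjoint, and no edge joins them inside $P$ or inside $Y\setminus P$. Suppose an edge joins $A'\cap P$ to a vertex $v\in B'\setminus P=B\setminus P$. Then $v\in \mathrm{tr}_P(A')=\mathrm{tr}_P(A)$, so $A$ touches $B$, a contradiction. The case with $A'$ and $B'$ exchanged is symmetric.

For $Q\supseteq P$ and any set $Z$ we have
$$\mathrm{tr}_Q(Z)=\bigl(\mathrm{tr}_P(Z)\cup \mathrm{tr}_{Q\setminus P}(Z)\bigr)\setminus Q,$$
so traces on $Q$ do not change. Traces on sets disjoint from $P$ clearly do not change. For a configuration, apply this to each of its separations. □

The following is Lemma 1 of [Maz13], stated for connected flaps. We include the proof because we need its algorithmic form.

**Lemma 3** *Let $T_1,T_2$ be partial junction trees of width less than $\ell$, with flaps $C_1,C_2$ respectively that do not touch. In polynomial time one can find a partial junction tree of width less than $\ell$ in which every flap lies in a flap of $T_1$ other than $C_1$, or in a flap of $T_2$ other than $C_2$.*

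**Proof:** Compute a minimum set $S$, disjoint from $C_1\cup C_2$, that separates $C_1$ from $C_2$. By Menger's theorem there are $|S|$ paths from $C_1$ to $C_2$ whose interiors are pairwise disjoint and avoid $C_1\cup C_2$. A maximum flow finds them, and each contains exactly one vertex of $S$. Let $R_1$ be the component of $G-S$ that contains $C_1$, and let $R_2=V\setminus(S\cup R_1)$. For $s\in S$, let $Q_s$ be the portion of its path from the first interior vertex to $s$. Then $Q_s\subseteq R_1\cup\{s\}$, and $Q_s$ meets $N(C_1)$.

Extend $T_1$ to a junction tree of $G$ as follows. For each flap $C$, attach an *extra leaf* with bag $C\cup N(C)$ to an original node whose bag contains $N(C)$. Then replace every bag $X$ by
$$(X\cap R_2)\cup\{s\in S: X\cap Q_s\ne\emptyset\}.$$
Each $Q_s$ is connected and contains $s$, so this gives a junction tree of $G[R_2\cup S]$. No bag grows, since the sets $Q_s$ are disjoint from each other and from $R_2$. An original node that contained $N(C_1)$ now contains $S$.

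Using the other halves of the paths, turn $T_2$ into a junction tree of $G[R_1\cup S]$ in the same way. Join the two trees by an edge between original nodes that contain $S$. The result is a junction tree of $G$.

Now delete the extra leaves, and let $U$ be the union of the remaining bags. A vertex of $U$ that occurs in an extra leaf also occurs in the neighbor of that leaf. Hence we have a junction tree of $G[U]$, and its width is less than $\ell$. A vertex outside $U$ occurs in exactly one extra leaf. So for each component $D$ of $G-U$, a single extra leaf contains $D\cup N(D)$, and its neighbor contains $N(D)$. We therefore have a partial junction tree.

Suppose the leaf containing $D$ came from a flap $C$ of $T_1$. Both $S$ and $N(C)\cap R_2$ lie in $U$, so $D\subseteq C\cap R_2$. In particular $C\ne C_1$. The argument for $T_2$ is symmetric. □

**Lemma 4** *Let $T_1,T_2$ be partial junction trees of width less than $\ell$ in which some flaps are marked. Suppose no marked flap of $T_1$ touches a marked flap of $T_2$. In polynomial time one can find a partial junction tree of width less than $\ell$ in which every flap lies in an unmarked flap of $T_1$ or of $T_2$.*

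**Proof:** Call a set *bad* if it lies in no unmarked flap of $T_1$ or $T_2$. We maintain a tree $T$, initially $T_1$, in which each bad flap lies in a marked flap of $T_1$.

Suppose $T$ has a bad flap $C$. Call a set *pending* if it is bad and lies in no flap of $T$ other than $C$. Put $T'=T_2$, so that each pending flap of $T'$ lies in a marked flap of $T_2$. While $T'$ has a pending flap $D$, apply Lemma 3 to $(T,C)$ and $(T',D)$, and let the result be the new $T'$. This is allowed because $C$ and $D$ do not touch. Every pending flap of the new $T'$ lies in a pending flap of the old $T'$ other than $D$. So the pending flaps stay inside marked flaps of $T_2$, and none is left after at most $n$ steps.

Now replace $T$ by $T'$. Every bad flap of the new $T$ lies in a bad flap of the old $T$ other than $C$. After at most $n$ such rounds no bad flap is left. □

The next lemma is a version of the reduction to *Subset Treewidth* in [KL23].

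**Lemma 5** *Suppose we are given a junction tree $T$ of $G$ and, for each of its bags, a partial junction tree of width less than $\ell$ that covers the bag. Then a junction tree of $G$ of width less than $\ell$ can be found in polynomial time.*

**Proof:** Root $T$, and let $V_t$ be the union of the bags in the subtree of node $t$. Working upwards, we build a partial junction tree $H_t$ of width less than $\ell$ that covers $V_t$.

Let $W$ be the bag of $t$, and let $H$ be its given cover. Process the children $u$ of $t$ in turn. Put $A=V_u\setminus W$, so that $N(A)\subseteq W\cap V_u$. Flaps of $H$ avoid $W$, so those that meet $A$ lie inside $A$. Mark them. Flaps of $H_u$ avoid $V_u$, so they do not touch $A$. Mark all of them. Lemma 4 gives a new $H$ that covers $A$ and everything the old $H$ covered. After the last child, set $H_t=H$. The tree built at the root covers $V$. □

We turn to *Cover*. When it updates $T_X$, the unmarked flaps of $T_{X'}$ avoid $W$. So every live flap of the new $T_X$ lies in a live flap of the old $T_X$ other than $C$. It follows that each $T_X$ is updated at most $n$ times, and that the live flaps of $T_X$ always avoid $X$. A tree returned by *Cover* has width less than $\ell$ and covers $W$.

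**Lemma 6** *Let $|W|\le\ell$ and $d=\lceil \ell/r\rceil$. If $k+2d<\ell$, then Cover$(W,\ell)$ does not fail.*

**Proof:** Suppose it fails. Write $\mathcal X=\mathcal X(W,\ell)$, and consider the trees at termination. For all $X,X'\in\mathcal X$, the tree $T_X$ has a live flap, and each of its live flaps touches a live flap of $T_{X'}$. Call a set *occupied* if it contains a live flap of at least one of these trees. The empty set is not occupied. The set $V$ is occupied, since $\emptyset\in\mathcal X$. All separations below are on $V$.

*Claim 1. Let the separator of $(A,B)$ lie in $Z\in\mathcal X$. If $A$ is occupied, then $A$ contains a live flap of $T_Z$.*

A live flap inside $A$ touches some live flap $D$ of $T_Z$. Since $D$ is connected and avoids $Z$, it lies in $A$ or in $B$. It touches $A$, so it lies in $A$. This proves Claim 1.

*Claim 2. Let $F$ be small, and let $(A,B)$ and $(A',B')$ have the same trace on every part of $F$. Let their separators lie in $X\in\mathcal B$ and $X'\in\mathcal B$ respectively, where $|X|,|X'|\le k$. Suppose $|X'\cap P|\le d$ and $|W\cap P|\le d$ for every part $P$ of $F$. If $A$ is occupied, then so is $A'$.*

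List the parts as $P_1,\dots,P_s$, starting with those for which $|X'\cap P|\le|X\cap P|$. For $0\le j\le s$ put
$$Y_j=P_1\cup\dots\cup P_j,\qquad A^j=(A\setminus Y_j)\cup(A'\cap Y_j),$$
and define $B^j$ and $X^j$ in the same way. By Lemma 2, $(A^j,B^j)$ is a separation. Its separator lies in $X^j$. The sizes $|X^j|$ first weakly decrease and then increase, so they are all at most $\max(|X|,|X'|)\le k$.

For $j\ge1$ consider
$$Z=X^{j-1}\cup(X'\cap P_j)\cup(W\cap P_j).$$
This set has the form (2) with $Y=Y_{j-1}$ and $Y'=Y_j$, and $|Z|\le k+2d<\ell$. So $Z\in\mathcal X$. It contains both $X^{j-1}$ and $X^j$.

Suppose $A^{j-1}$ is occupied. By Claim 1 it contains a live flap $D$ of $T_Z$. Take a vertex $v\in D\cap W$. Since $D$ avoids $Z$, the vertex $v$ is outside $P_j$, and hence $v\in A^j$. Since $D$ is connected and avoids $X^j$, all of $D$ lies in $A^j$. So $A^j$ is occupied. Claim 2 follows by induction, as $A^0=A$ and $A^s=A'$.

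*Replacing an optimal tree.* Take a rooted junction tree of width $k$ in which each node has at most two children, and let $X_t$ be the bag of node $t$. Define a separation $\pi_t$ as follows. Its first set consists of the vertices that occur only in the subtree of $t$. Its second set consists of the vertices that do not occur in that subtree. At the root, $\pi_t=(V,\emptyset)$. At any other node, the separator of $\pi_t$ lies in $X_t$ and in the bag of the parent.

Let $\Gamma_t$ be the configuration with $\sigma_0=\pi_t$ in which $\sigma_1,\sigma_2$ are the separations of the children of $t$. A missing child is represented by $(\emptyset,V)$. A vertex that is confined to the subtree of $t$, but not to the subtree of one child, belongs to $X_t$. So the core of $\Gamma_t$ lies in $X_t$.

Apply Lemma 1 to $X_t\cup W$, which has at most $2\ell$ vertices. We get a set $F_t$ of at most $4r$ edges, each of whose parts has at most $d$ vertices of $X_t\cup W$.

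For a small $F\supseteq F_t$, obtain $\Gamma_t^F$ from $\Gamma_t$ by replacing its restriction to each part of $F$ by the standard configuration with the same trace. Lemma 2 and the minimality of standard configurations give two properties.

(a) $\Gamma_t^F$ is a configuration, and it has the same trace as $\Gamma_t$ on every union of parts of $F$. This includes every part of $F_t$.

(b) The core of $\Gamma_t^F$ belongs to $\mathcal B$ and has at most $|X_t\cap P|$ vertices in each part $P$ of $F$. Hence it has at most $k$ vertices in all, and at most $d$ in each part of $F$ or of $F_t$.

In each use of Claim 2 below, $X$ and $X'$ are the cores of the configurations involved, or the empty set for the separations $(V,\emptyset)$ and $(\emptyset,V)$. The hypotheses of the claim then follow from (a), (b) and the choice of the sets $F_t$.

*The descent.* Say that a separation is occupied if its first set is. Call a node $t$ *reached* if $\sigma_0(\Gamma_t^{F_t})$ is occupied. Since $(V,\emptyset)$ is occupied, Claim 2 shows that the root is reached. We show that every reached node has a reached child, which is impossible in a finite tree.

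Let $t$ be reached. Let $(A_i,B_i)$, $i=0,1,2$, be the separations of $\Gamma_t^{F_t}$, and let $X$ be its core. By (b), $X\in\mathcal X$. By Claim 1, $A_0$ contains a live flap $D$ of $T_X$. Since $D$ avoids $A_0\setminus(A_1\cup A_2)$, it meets $A_i$ for some $i\in\{1,2\}$. Since $D$ also avoids the separator of $(A_i,B_i)$, it lies in $A_i$. Thus $\sigma_i(\Gamma_t^{F_t})$ is occupied.

If $i$ stood for a missing child, Claim 2 with $F_t$ would show that the empty set is occupied. So $i$ stands for a child $u$. The set $F=F_t\cup F_u$ is small. Apply Claim 2 three times, with the edge set written above each arrow:
$$\sigma_i(\Gamma_t^{F_t})\ \xrightarrow{\ F_t\ }\ \sigma_i(\Gamma_t^{F})\ \xrightarrow{\ F\ }\ \sigma_0(\Gamma_u^{F})\ \xrightarrow{\ F_u\ }\ \sigma_0(\Gamma_u^{F_u}).$$
At each arrow, (a) shows that both separations have the same trace as $\pi_u$ on every part of that edge set. Hence all four separations are occupied, and $u$ is reached. □

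**Theorem 7** *Triangulate$(G,L,r)$ returns a junction tree of $G$ whose width $\ell$ satisfies*
$$\ell\le k+2\lceil \ell/r\rceil,\qquad\text{and hence}\qquad \ell\le\frac{r}{r-2}\,(k+2).$$

**Proof:** By Lemma 5, each completed round replaces $T$ by a junction tree of smaller width. So some call of *Cover* fails within $n$ rounds. Lemma 6 then gives the first inequality. It implies $\ell\le k+2+2\ell/r$, which is the second. □

## 4 Implementation and Complexity

It remains to compute the standard configurations and to count the sets in $\mathcal X(W,\ell)$. We then explain how to obtain a layout of small index.

**Theorem 8** *If $L$ has index $q$, then Triangulate$(G,L,r)$ can be implemented in time $(qn)^{O(r)}$.*

**Proof:** The layout has $2n-2$ edges, so there are at most $(2n)^{8r}$ small sets $F$. Fix one. Let $P$ be a part whose component of $L-F$ is incident with $j_P$ edges of $F$. Then $P$ is an intersection of $j_P$ sides, so $\tau(P)\le q^{j_P}$ by (1). A configuration consists of six sets, so $P$ has at most $q^{6j_P}$ standard configurations. Also $\sum_P j_P\le2|F|\le16r$. Therefore
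$$|\mathcal B|\le 1+(2n)^{8r}q^{96r},\qquad |\mathcal Y|\le(2n)^{8r}2^{8r+1},\qquad |\mathcal X(W,\ell)|\le|\mathcal B|^2|\mathcal Y|^2 .$$

We find the standard configurations on $P$ by dynamic programming, in the manner of [BTV11]. For a node $x$ of $L$, let $P_x$ be the set of vertices of $P$ in the subtree of $x$. For each attainable trace on $P_x$ we store a configuration on $P_x$ with a smallest core. By (1), this table has at most $q^{6(8r+1)}$ entries.

At a leaf there are at most 27 configurations to examine. At a node with two children, form the union of each pair of entries from their tables. Discard the unions that are not configurations, and keep a best one for each trace. To see that this is correct, take any configuration on $P_x$ and replace its two restrictions by the stored entries with the same traces. By Lemma 2 the result is a configuration with the same trace on $P_x$, and its core is no larger. The table at the root lists the standard configurations on $P$.

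A call of *Cover* makes at most $n|\mathcal X(W,\ell)|$ updates. Each takes time polynomial in $n$ and $|\mathcal X(W,\ell)|$, since all trees are kept at no more than $n$ nodes. There are at most $n$ rounds, with at most $n$ calls in each. □

In the next lemma, (i) and (iii) are known bounds on boolean-width [ABR+10, BTV11].

**Lemma 9** *A layout of $G$ of index $q$ can be found in polynomial time from any of the following, where $j\ge1$.*

*(i) A junction tree of $G$ of width $j$. Here $q=2^j$.*

*(ii) A directed acyclic graph whose moral graph is $G$, and a junction tree of width $j$ of its underlying undirected graph. Here $q=4^j$.*

*(iii) A layout in which, for every edge, the adjacency matrix between the two sides has rank at most $j$ over $GF(2)$. Here $q=2^{j^2}$.*

**Proof:** For (i) and (ii), attach for each vertex $v$ a leaf with bag $\{v\}$ to a node that contains $v$. Root the tree at an old node, and make it binary by duplicating bags. Repeatedly delete all other leaves, and suppress nodes with one child. This gives a layout.

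Each side $Y$ of this layout comes from an edge of the junction tree. Let $S$ be the intersection of the bags at the ends of that edge, so $|S|\le j$. If a vertex of $Y$ and a vertex outside $Y$ share a bag, then one of them occurs on both sides of the tree edge and so belongs to $S$. Let $Z\subseteq Y$.

In case (i), every edge leaving $Y$ has an end in $S$. So $\mathrm{tr}_Y(Z)$ is determined by $Z\cap S\subseteq S\cap Y$ and by $\mathrm{tr}_Y(Z)\cap S\subseteq S\setminus Y$. There are at most $2^j$ such pairs.

In case (ii), record in addition which vertices of $S$ have a parent in $Z$. Vertices $z\in Z\setminus S$ and $v\notin Y\cup S$ are not joined by an arc, so they are adjacent in $G$ exactly when they have a common child. One of the two arcs into that child runs between $Y$ and its complement, so the child is in $S$. The three records therefore determine the trace, and they take at most $4^j$ values.

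In case (iii), $\mathrm{tr}_Y(Z)$ is the union of the supports of the rows indexed by $Z$. It depends only on the span of these rows. A space of dimension at most $j$ over $GF(2)$ has at most $2^{j^2}$ subspaces. □

## 5 The Weighted Problem

Now let every vertex have a weight $w(v)\ge0$, with not all weights zero. The *weight* of a junction tree is the largest total weight of a bag, and $m$ is the least weight of a junction tree of $G$. We take the weights to be rational. This loses nothing for logarithms of state space sizes, because rounding all weights within a small factor changes the weight of every tree by at most that factor. The time bounds below omit the polynomial time needed to read and round the weights.

For positive integers $\mu(v)$, let $G^\mu$ be the graph in which each vertex $v$ is replaced by a clique of $\mu(v)$ copies, and copies of adjacent vertices are adjacent. This construction is standard; see, for example, [MPW26]. It can increase the treewidth without bound, but it does not increase the index of a layout.

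**Lemma 10** *The least $\mu$-weight of a junction tree of $G$ equals $k(G^\mu)$. A junction tree of $G^\mu$ of width $\ell$ yields one of $G$ of $\mu$-weight at most $\ell$. A layout of $G$ of index $q$ yields one of $G^\mu$ of index $q$. Both conversions take time polynomial in the size of $G^\mu$.*

**Proof:** Replacing each vertex by all its copies turns a junction tree of $G$ of $\mu$-weight $\ell$ into one of $G^\mu$ of width $\ell$. Conversely, given a junction tree of $G^\mu$, put $v$ in those nodes that contain all copies of $v$. These nodes form an intersection of subtrees, and hence a subtree. The copies of one vertex, or of two adjacent vertices, form a clique and so lie in a common bag. Thus we obtain a junction tree of $G$, and its $\mu$-weight is at most the given width.

In the layout, replace each leaf $v$ by a binary tree on the copies of $v$. The traces on an old side are the expansions of the old traces. At a new edge, one side $Y$ consists of copies of one vertex, and these all have the same neighbors outside $Y$. So each of the two sides has at most two traces. □

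**Theorem 11** *Given a weighted graph $G$ with $n$ vertices, a layout of index $q$, and $0<\varepsilon\le1$, a junction tree of weight at most $(1+\varepsilon)m$ can be found deterministically in time $(qn)^{O(1/\varepsilon)}$.*

**Proof:** If $n\le1/\varepsilon$, try all $n!\le n^{1/\varepsilon}$ elimination orders and return an optimal tree. Otherwise let $w_{\max}$ be the largest vertex weight, and put
$$r=\lceil4/\varepsilon\rceil+2,\qquad \theta=\frac{w_{\max}}{rn},\qquad \mu(v)=\lfloor w(v)/\theta\rfloor+1 .$$
Then $w(v)\le\theta\mu(v)\le w(v)+\theta$. The graph $G^\mu$ has at most $n(rn+1)=O(n^3)$ vertices. Run *Triangulate* on $G^\mu$ with the layout from Lemma 10, and convert the result into a junction tree of $G$. By Theorem 8 this takes time $(qn)^{O(1/\varepsilon)}$.

Since $w_{\max}\le m$ and $n\ge2$, we have $2\theta\le n\theta\le m/r$. By Lemma 10,
$$\theta\,k(G^\mu)\le m+n\theta\le m+m/r .$$
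By Theorem 7, the tree we return has $w$-weight at most
$$\frac{r}{r-2}\,\theta\,\bigl(k(G^\mu)+2\bigr)\ \le\ \frac{r}{r-2}\Bigl(m+\frac{2m}{r}\Bigr)\ =\ \Bigl(1+\frac4{r-2}\Bigr)m\ \le\ (1+\varepsilon)m .$$
□

**Corollary 12** *For arbitrary weights, and without a given layout, a junction tree of weight at most $(1+\varepsilon)m$ can be found within each of the following bounds.*

*(i) $(2^kn)^{O(1/\varepsilon)}$, where $k-1$ is the unweighted treewidth of $G$.*

*(ii) $(2^hn)^{O(1/\varepsilon)}$, where $G$ is the moral graph of a given network whose underlying undirected graph has treewidth $h-1$.*

*(iii) $(2^{\rho^2}n)^{O(1/\varepsilon)}$, where $\rho$ is the rank-width of $G$.*

**Proof:** Korhonen's algorithm [Ko21] finds a junction tree of width at most $2k$ in time $2^{O(k)}n$. Apply it to $G$ for (i), and to the underlying graph of the network for (ii). The algorithm of Oum and Seymour [OS06] finds, in time $2^{O(\rho)}n^{O(1)}$, a layout in which all cuts have rank at most $3\rho+1$. Use it for (iii). In each case, finish with Lemma 9 and Theorem 11. □

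For fixed $\varepsilon$, part (i) is Theorem 5 of [BG96] with the constant factor replaced by $1+\varepsilon$. In part (ii) we always have $h\le k$, and a single vertex with many parents can make $k$ large while $h$ stays constant.

## 6 Hardness Results

With equal weights, an optimal junction tree can be found in polynomial time for every fixed $k$ [ACP87]. We show that this fails for general weights unless P = NP.

We use a theorem of Monien and Sudborough [MS88], which states that the following problem is NP-complete. The input is a tree with polynomially bounded positive integer edge weights, and an integer $\gamma$. The question is whether the vertices can be ordered so that the edges leaving each prefix have total weight at most $\gamma$.

Step 1 below recovers the hardness of pathwidth on weighted trees, which is due to Mihai and Todinca [MT09]. Step 3 is a weighted form of the construction with two cliques in [ACP87, BBJ+23]. Steps 2 and 4 are what keep the treewidth bounded.

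**Theorem 13** *Computing $m$ is NP-hard for graphs with $k\le26$ and polynomially bounded positive integer weights. Hence, unless P = NP, no algorithm achieves the factor $1+\varepsilon$ on these graphs in time polynomial in $n$ and $1/\varepsilon$.*

**Proof:** Call a junction tree a *junction path* if its tree is a path. Say that $(H,p)$ is *positive* if the weighted graph $H$ has a junction path of weight at most $p$.

*Step 1: moving the weights to the vertices.* Take an instance of the problem of [MS88]. We may assume that $\gamma$ lies between the largest edge weight and the total edge weight. Subdivide each edge by a vertex of the same weight, and give every original vertex weight $\gamma+1$. Call this tree $H$, and put $p=2\gamma+1$.

Given a valid order $v_1,v_2,\dots$, let $E_i$ be the set of subdivision vertices of the edges leaving the first $i$ vertices. The bags $\{v_i\}\cup E_{i-1}$ and $\{v_i\}\cup E_i$, for $i=1,2,\dots$, form a junction path of weight at most $p$.

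Conversely, in a junction path of weight at most $p$ no two original vertices share a bag. So the path orders them as $v_1,v_2,\dots$. The last bag containing $v_i$ contains all of $E_i$, so this order is valid. Thus the instance has a valid order if and only if $(H,p)$ is positive.

*Step 2: making $p$ a constant fraction of the total weight.* Obtain a tree $H'$ by adding a path $x_2\,x_1\,z\,y_1\,y_2$ of five vertices of weight $p$, and joining $z$ to one vertex of $H$. We claim that $(H',2p)$ is positive if and only if $(H,p)$ is.

Given a junction path of $H$, add $z$ to all its bags. Put $\{x_2,x_1\},\{x_1,z\}$ before them and $\{z,y_1\},\{y_1,y_2\}$ after them.

Conversely, a junction path of $H'$ of weight at most $2p$ has bags equal to $\{x_1,x_2\}$ and $\{y_1,y_2\}$. The graph $H'-\{x_1,x_2\}$ is connected, so it occurs on only one side of the first of these bags, namely the side of the second. The symmetric statement also holds. Hence $H$ occurs only between the two bags. Each bag between them contains one of the five new vertices, because these form a connected set. Restricting the bags to $H$ gives weight at most $p$.

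Repeat this doubling until $p$ is at least the total weight of the tree from Step 1. This takes logarithmically many repetitions. The vertices added have total weight less than five times the final $p$. We may therefore assume that $H$ has total weight $M\le6p$ and that no vertex weighs more than $p$.

*Step 3: from paths to trees.* Let $G_0$ have vertices $a_v$ and $b_v$ of weight $w(v)$ for each vertex $v$ of $H$. Make $A=\{a_v\}$ and $B=\{b_v\}$ cliques. Join $a_u$ to $b_v$ whenever $u=v$ or $uv$ is an edge of $H$. We claim that $G_0$ has a junction tree of weight at most $M+p$ if and only if $(H,p)$ is positive.

Suppose $H$ has a junction path of weight at most $p$ with positions $1,\dots,s$, in which $v$ occupies the interval $[\alpha_v,\beta_v]$. Put $a_v$ in positions $0,\dots,\beta_v$ and $b_v$ in positions $\alpha_v,\dots,s+1$. This is a junction path of $G_0$ of weight at most $M+p$, with first bag $A$ and last bag $B$.

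Conversely, in a junction tree of $G_0$ of weight at most $M+p$, take the path from a bag containing $A$ to a bag containing $B$. On this path $a_v$ occupies an initial segment, ending at some position $\beta_v$, and $b_v$ occupies a final segment, starting at some position $\alpha_v$. If a node contains $a_u$ and $b_v$, then so does the nearest node of the path. So $\alpha_v\le\beta_u$ whenever $a_u$ and $b_v$ are adjacent. The intervals $[\alpha_v,\beta_v]$ are therefore nonempty and define a junction path of $H$. Each bag on the path contains at least one of $a_v,b_v$ for every $v$, and contains both when its position is in $[\alpha_v,\beta_v]$. So this junction path of $H$ has weight at most $p$.

*Step 4: removing the two large cliques.* Divide the vertices of $H$ into groups, starting with singletons and merging two groups whenever their total weight is at most $p$. In the end every group weighs at most $p$, and any two together weigh more than $p$. Since $M\le6p$, we have groups $V_1,\dots,V_g$ with $g\le11$.

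Obtain $G$ from $G_0$ as follows. Delete the edges inside $A$ and inside $B$. Add two cliques $\{e_1,\dots,e_g\}$ and $\{f_1,\dots,f_g\}$, where $e_i$ and $f_i$ have weight $w(V_i)$. For each $v\in V_i$, join $e_i$ to $a_v$ and $f_i$ to $b_v$.

Since $H$ is a tree, $G[A\cup B]$ has a junction tree with the bags $\{a_u,b_u,a_v,b_v\}$, one for each edge $uv$ of $H$. Adding the at most 22 new vertices to all these bags shows that $k(G)\le26$.

Suppose $(H,p)$ is positive. Take the junction path from $A$ to $B$ built in Step 3, and put before it the bags
$$\{e_i,\dots,e_g\}\cup\{a_v: v\in V_1\cup\dots\cup V_i\},\qquad i=1,\dots,g .$$
The $i$-th of these weighs $M+w(V_i)\le M+p$. Extend the other end symmetrically. This gives a junction tree of $G$ of weight at most $M+p$.

For the converse, consider the expanded graph $G^w$. For each $i$, the copies of $e_i$ can be perfectly matched to the copies of the vertices $a_v$ with $v\in V_i$. Contracting these matchings makes all copies of $A$ a clique. The same can be done for $B$. So $G_0^w$ is a minor of $G^w$. By Lemma 10, if $G$ has a junction tree of weight at most $M+p$, then so does $G_0$, and then $(H,p)$ is positive.

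All weights are polynomially bounded, which proves the first statement. For the second, note that with $\varepsilon=1/(M+p+1)$ a $(1+\varepsilon)$-approximation decides whether $m\le M+p$. □

## 7 Discussion

We have shown that the weight of the heaviest clique can be approximated within any factor greater than 1 in time $O(c^kn^a)$, whatever the state space sizes. Theorem 13 shows that the factor 1 cannot be reached within such a bound unless P = NP.

The guarantee also applies to the total size of the tables. If the smallest possible total is $\Sigma$, then $\Sigma\ge2^m$. Our tree has at most $n$ bags, so its total is at most $n\,\Sigma^{1+\varepsilon}$. For fixed $\varepsilon$, this tree is found in polynomial time whenever the network has treewidth $O(\log n)$ before moralization.

The result has two limitations. First, the constants in Theorem 8 are large, and we do not claim that the algorithm is practical. Second, both $a$ and $c$ depend on $\varepsilon$. For equal weights, and measured by $k$ alone, our bound is therefore incomparable with the bound $k^{O(k/\varepsilon)}n^4$ of [KL23]. The gain lies in allowing weights and in the smaller parameter.

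Theorem 13 excludes a running time polynomial in $1/\varepsilon$, but it leaves room for one of the form $f(q,\varepsilon)\,n^{O(1)}$. The only source of the factor $n^{O(1/\varepsilon)}$ in our algorithm is the enumeration of all small edge sets $F$. We leave open whether a much smaller collection of such sets is enough.
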